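# Online PCA for Contaminated Data: A Corrected Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online robust PCA algorithm of Feng, Xu, Mannor and Yan. Their main theorem asserts that, from a suitable initial solution, the expressed variance rises at every iteration and converges above an explicit bound. We show that this is false as stated, already in two dimensions, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem. The algorithm's rescaling step cancels its rejection step in expectation, and each iteration approximates ordinary PCA on normalized samples. This yields a finite-batch guarantee with no condition on the initial solution. For large batches it also yields the published bound, with the published constants, under explicit additional hypotheses.

## 1 Introduction

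This paper concerns the estimation of principal components (PCs) from a stream in which a constant fraction of the samples are outliers. The online RPCA algorithm of Feng, Xu, Mannor and Yan [1] normalizes each sample and accepts it with probability equal to its squared projection on the current PCs. It rescales the accepted samples and recomputes the PCs from them. The guarantee in [1] is argued through six lemmas, a nonlinear recursion, and an induction intended to show that the outliers lose influence over time.

That induction is not valid. A sample accepted with probability $\delta>0$ receives weight $1/\delta$, so its expected weight is one whether it is authentic or not. The algorithm therefore forgets its initial solution, whereas the published bound improves as the initial solution moves away from the outliers. In our counterexample the bound promises an expressed variance above $0.95$, and the large-batch value is at most $0.9$.

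The same observation makes a correct analysis short. We need one lemma on the effect of normalization and one variance computation. The performance bound then follows in a single line, with no performance recursion, no geometric monotonicity lemma and no matrix concentration inequality.

## 2 Related Work

The closest work is [1], which takes its data model and performance measure from HR-PCA [2]. We keep two of its ideas: comparing the computed PCs with the true ones in the PCA objective, and using the unbiasedness of the rescaling. The latter is the Horvitz–Thompson principle [3]. It is applied in [1] to the authentic samples, and we apply it to the outliers as well. We know of no other proof or correction of the theorem. Later online and streaming guarantees [4, 5] concern different algorithms.

PCA on normalized samples is known as spherical PCA [6], and its matrix as the spatial sign covariance matrix [7]. The way normalization draws eigenvalues together is studied in [8]. Maunu and Lerman [9] use spherical PCA as an initialization under adversarial outliers. Han, Kim and Jung [10] bound the subspace error of winsorized PCA, which has spherical PCA as a limit, in terms of an eigengap. Thus the robustness of spherical PCA is already known.

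Our Lemma 1 plays the role of the curvature lemma of Vu and Lei [11], with expressed variance in place of subspace distance. Its first step is a case of a classical Gaussian identity [12], which we derive by the usual integral method for ratios of quadratic forms (see [13]).

## 3 The Algorithm

### 3.1 Problem Setup

Authentic samples are independent copies of $\mathbf z=A\mathbf x+\mathbf n\in\mathbb R^p$. The matrix $A\in\mathbb R^{p\times d}$ has rank $d<p$. The signal $\mathbf x$ is absolutely continuous and spherically symmetric with covariance $I_d$, and $\mathbf n\sim\mathcal N(0,\sigma^2I_p)$ is independent of it. We scale the data so that the nonzero eigenvalues $a_1\ge\dots\ge a_d$ of $AA^T$ sum to one. The noiseless case is $\sigma=0$.

A *projector* always means an orthogonal projector of rank $d$, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. Let $\bar P$ be the projector onto the range of $A$. The expressed variance of a projector $P$ is
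$$H(P)=\langle P,AA^T\rangle\in[0,1].$$

A batch of size $b$ contains $N=(1-\lambda)b$ fresh authentic samples and $\lambda b$ outliers. Put $\rho=\lambda/(1-\lambda)$. The normalized outliers are arbitrary fixed unit vectors $\mathbf o_i$. Following the notation of [1], we take them to be the same in every batch. Theorem 1 concerns a single batch and does not need this. Define
$$\kappa(P)=\frac{1-\Gamma_o}{N}\sum_{i=1}^{\lambda b}\|P\mathbf o_i\|^2,\qquad\text{where } 0\le\Gamma_o\le\min_i\|\bar P\mathbf o_i\|^2 .$$
In [1], $\Gamma_o$ is defined as an upper bound on $\|\bar P\mathbf o_i\|^2$ but used in the proof as a lower bound. We follow the proof, since otherwise $\Gamma_o=1$ would always be allowed and the outliers would disappear from the guarantee. Our counterexample has equality and so covers both readings.

The signal-to-noise ratio is treated in [1] as a constant, although the ratio of the two norms is random. Given $R=\|\mathbf x\|^2/d$, the mean signal energy is $R$ and the mean noise energy is $p\sigma^2$. We therefore define $s\in(0,\infty]$ by
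$$\frac{s^2}{1+s^2}=\mathbb E\,\frac{R}{R+p\sigma^2}.$$
The counterexample uses only the fact that $s\to\infty$ as $\sigma\to0$. Finally, let
$$\beta=\frac{1+2/d}{1+2a_1}\in\Big(\frac13,1\Big],\qquad K=\frac{1+3/s^2}{\beta}.$$
We have $\beta=1$ when the singular values of $A$ are equal, and in particular when $d=1$.

### 3.2 Online Robust PCA Algorithm

We restate the algorithm of [1] with its covariance matrix multiplied by $b^2/N$, which does not affect the eigenvectors.

---
**Algorithm 1** Online RPCA [1]

**Input:** an initial projector $P_0$, for example from PCA on a preliminary batch.

For $t=1,2,\dots$:

1. Normalize the samples of batch $t$ to unit vectors $\mathbf y_1,\dots,\mathbf y_b$.
2. Accept each $\mathbf y_i$ independently with probability $\delta_i=\|P_{t-1}\mathbf y_i\|^2$. Set $W_i=1/\delta_i$ if it is accepted and $W_i=0$ otherwise.
3. Form $\widehat M=\frac1N\sum_iW_i\mathbf y_i\mathbf y_i^T$. Let $P_t$ project onto $d$ leading eigenvectors of $\widehat M$, with ties broken by any fixed rule.

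---

Thus $P_t$ maximizes $\langle P,\widehat M\rangle$. If all $\delta_i$ are almost surely positive, the mean of $\widehat M$ is
$$M=\Sigma+O,\qquad \Sigma=\mathbb E\,\frac{\mathbf z\mathbf z^T}{\|\mathbf z\|^2},\qquad O=\frac1N\sum_i\mathbf o_i\mathbf o_i^T,$$
which does not depend on $P_{t-1}$.

## 4 Main Results

We first recall the published statement. Let
$$c_1=\Big(\frac{s-1}{s+1}\Big)^2,\qquad c_2=\Big(1+\frac1s\Big)^4,\qquad h_\pm(k)=\frac{c_1}2\pm\sqrt{\frac{c_1^2}4-c_2k}.$$
Up to terms $\epsilon,\epsilon_1,\epsilon_2$ that vanish as $b\to\infty$, Theorem 1 of [1] reads as follows.

**Published claim.** *If $\kappa(P_0)\le c_1^2/(4c_2)$ and $H(P_0)\ge h_-(\kappa(P_0))$, then $H(P_t)$ improves at every iteration and $\lim_{t\to\infty}H(P_t)\ge h_+(\kappa(P_0))$.*

Theorem 3 below refutes this claim, and Theorems 1 and 2 replace it.

**Theorem 1** (Finite Batch Performance). *Fix $t\ge1$ and condition on an arbitrary $P_{t-1}$. Let $f_t(\tau)$ be the expected fraction of batch $t$ with $\delta_i<\tau$.*

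*(a) There is a random variable $\eta_t\ge0$ such that, for all $\tau>0$,*
$$H(P_t)\ge1-K\big(\kappa(P_t)+\eta_t\big),\qquad \mathbb E\,\eta_t\le\frac1{1-\lambda}\left(\sqrt{\frac{2d}{b\tau}}+2f_t(\tau)\right).$$

*(b) If $\sigma>0$, then*
$$\mathbb E\,H(P_t)\ge1-K\left(\rho(1-\Gamma_o)+4\Big(\frac{d(p+\sigma^{-2})}{N}\Big)^{1/4}\right).$$

Now let $b\to\infty$ with the other parameters fixed, and suppose that the empirical law of the $\mathbf o_i$ converges weakly to the law of a random unit vector $\mathbf o$. Then $M$ and $\kappa$ tend to
$$M_\infty=\Sigma+\rho\,\mathbb E\,\mathbf o\mathbf o^T,\qquad \kappa_\infty(P)=\rho(1-\Gamma_o)\,\mathbb E\|P\mathbf o\|^2 .$$
Let $\mathbf y$ equal $\mathbf o$ with probability $\lambda$ and $\mathbf z/\|\mathbf z\|$ otherwise. Call $P$ *admissible* if $P\mathbf y\ne0$ almost surely. When $\sigma>0$, this restricts only the outliers.

**Theorem 2** (Large Batch Performance). *Suppose that the $d$-th and $(d+1)$-th largest eigenvalues of $M_\infty$ differ, and let $P_\star$ be its leading projector. Suppose that $P_0$ tends in probability to a fixed projector $Q$, and that $Q$ and $P_\star$ are admissible.*

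*(a) For every $t\ge1$, $P_t\to P_\star$ in probability, and*
$$H(P_\star)\ge1-K\kappa_\infty(P_\star).$$
*If every projector is admissible, the convergence is uniform in $t\ge 1$ and $P_0$.*

*(b) If $\kappa_\infty(Q)\le c_1^2/(4c_2)$ and*
$$\kappa_\infty(P_\star)\le\beta\,\kappa_\infty(Q),\tag{1}$$
*then*
$$H(P_\star)\ge h_+(\kappa_\infty(Q))+(1-c_1).$$

**Remark 1.**

1. Theorem 2(b) is the published bound, improved by $1-c_1\ge0$. It needs no lower bound on $H(P_0)$.
2. Any improvement takes place in the first iteration, since the limiting performance sequence is $H(Q),H(P_\star),H(P_\star),\dots$.
3. The error in Theorem 1(a) has the order $\sqrt{d/b}$ stated in [1] when the acceptance probabilities are bounded below. Without some such restriction it need not vanish (Example 1).
4. For $\beta=1$, the bound in Theorem 1(b) tends to $1-\rho(1-\Gamma_o)$ as $b\to\infty$ and then $s\to\infty$. This is positive for every $\lambda<1/2$, which recovers the 50% breakdown claim of [1] in that regime.

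**Theorem 3** (Failure of the Published Claim). *Let $p=2$, $d=1$, $A=\mathbf e_1$, $\mathbf x\sim\mathcal N(0,1)$ and $\lambda=3/7$. Take $\sigma>0$ so small that $s\ge100$. Let every outlier be $\mathbf o=(1,1)^T/\sqrt2$, let $\Gamma_o=1/2$, and let $P_0$ project onto $(1,-1)^T$. For all large $b$, the hypotheses of [1, Theorem 1] hold and its bound exceeds $0.95$. However:*

*(a) As $b\to\infty$, $H(P_1)\to1$ in probability, while for each $t\ge2$, $H(P_t)$ tends in probability to a constant at most $0.9$.*

*(b) For every fixed $b$, and from any initial solution, $\liminf_{t\to\infty}H(P_t)\le1/2$ almost surely.*

So the claim fails whichever of $b$ and $t$ is sent to infinity first.

**Discussion on the initial condition.** For $\beta=1$, condition (1) is the limiting form of the invariant $\kappa(P_t)\le\kappa(P_0)$, which [1] infers from its Lemma 6. That lemma assumes that the current PCs correlate with an outlier at least as strongly as the true PCs do. The hypotheses of the published claim do not imply this. The proof in [1] also gives every accepted outlier weight one, whereas the algorithm gives it weight $1/\delta_i$.

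There is a natural case in which (1) is automatic. If $P_0$ comes from PCA on a *normalized* preliminary batch, then $Q=P_\star$ by the law of large numbers. For $\beta=1$, (1) then holds with equality.

## 5 Proof of The Results

We first show that a projector which loses expressed variance also loses a proportional amount of normalized authentic variance. Since $P_t$ is optimal for $\widehat M$, this loss must be made up by the outliers or by sampling error. The second lemma bounds the sampling error.

**Lemma 1** (Normalization). *We have $\Sigma=cI+G$, where $c\ge0$, $\bar PG=G$ and $G\succeq AA^T/K$. Consequently, for every projector $P$,*
$$\langle\bar P-P,\Sigma\rangle=\langle I-P,G\rangle\ge\frac{1-H(P)}K .$$

*Proof.* Condition on $\mathbf v=A\mathbf x$. For $u\ge0$ put $k=1+2u\sigma^2$. Completing the square in the Gaussian density gives
$$\mathbb E\big[e^{-u\|\mathbf z\|^2}\mathbf z\mathbf z^T\mid\mathbf v\big]=k^{-p/2}e^{-u\|\mathbf v\|^2/k}\Big(\frac{\sigma^2}{k}I+\frac{\mathbf v\mathbf v^T}{k^2}\Big),$$
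which also holds for $\sigma=0$. Since $1\le k\le e^{2u\sigma^2}$ and $p+4\le3p$, the coefficient of $\mathbf v\mathbf v^T$ is at least $e^{-uV}$, where $V=\|A\mathbf x\|^2+3p\sigma^2$. Integrate over $u\in(0,\infty)$ and average over $\mathbf x$. This gives $\Sigma=cI+G$ with $c\ge0$, $\bar PG=G$ and
$$G\succeq A\,\mathbb E[\mathbf x\mathbf x^T/V]\,A^T .$$

It remains to show that $\mathbb E[\mathbf x\mathbf x^T/V]\succeq I/K$. After rotating $\mathbf x$ we may assume $\|A\mathbf x\|^2=\sum_la_lx_l^2$, and the matrix is then diagonal by sign symmetry. The moments of the uniform law on a sphere are
$$\mathbb E[x_j^2\mid R]=R,\qquad \mathbb E[x_j^2x_l^2\mid R]=R^2\,\frac{1+2\cdot\mathbf 1_{j=l}}{1+2/d}.$$
Hence $\mathbb E[x_j^2V\mid R]\le R^2/\beta+3p\sigma^2R$. By Cauchy–Schwarz and $\beta\le1$,
$$\mathbb E\Big[\frac{x_j^2}{V}\,\Big|\,R\Big]\ge\frac{R^2}{\mathbb E[x_j^2V\mid R]}\ge\frac{\beta R}{R+3p\sigma^2}=\frac{\beta Y}{3-2Y},\qquad Y=\frac R{R+p\sigma^2}.$$
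The function $Y/(3-2Y)$ is convex on $[0,1]$, and $\mathbb EY=s^2/(1+s^2)$. Jensen's inequality gives $\mathbb E[x_j^2/V]\ge\beta s^2/(s^2+3)=1/K$. $\square$

For symmetric $X$, define the seminorm $|X|=\max_{P,P'}\langle P-P',X\rangle$, where the maximum is over projectors. Since $\|P-P'\|_F^2\le2d$, we have $|X|\le\sqrt{2d}\,\|X\|_F$. Also $|X|\le\operatorname{tr}X$ when $X\succeq0$.

**Lemma 2** (Sampling). *Fix $P_{t-1}$. Let $\mathbf y_1,\dots,\mathbf y_m$ be independent, possibly deterministic, unit vectors, weighted as in Algorithm 1. Let $f(\tau)=\frac1m\sum_i\Pr(\delta_i<\tau)$. Then for all $\tau>0$,*
$$\mathbb E\,\Big|\frac1m\sum_i\big(W_i\mathbf y_i\mathbf y_i^T-\mathbb E\,\mathbf y_i\mathbf y_i^T\big)\Big|\le\sqrt{\frac{2d}{m\tau}}+2f(\tau).$$

*Proof.* Write $\mathbf y_i\mathbf y_i^T=X_i+X_i'$ with $X_i=\mathbf 1_{\delta_i\ge\tau}\,\mathbf y_i\mathbf y_i^T$. The matrices $W_iX_i-\mathbb EX_i$ are independent and centered, and
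$$\mathbb E\|W_iX_i\|_F^2=\mathbb E[\mathbf 1_{\delta_i\ge\tau}/\delta_i]\le1/\tau.$$
Their average therefore has mean squared Frobenius norm at most $1/(m\tau)$, which gives the first term. The averages of $W_iX_i'$ and of $\mathbb EX_i'$ are positive semidefinite. Each has expected trace at most $f(\tau)$, because $\mathbb E[W_i\mid\mathbf y_i]\le1$. This gives the second term. $\square$

*Proof of Theorem 1.* (a) For every projector $P$, since $\|P\mathbf o_i\|\le1$,
$$\|P\mathbf o_i\|^2-\|\bar P\mathbf o_i\|^2\le\|P\mathbf o_i\|^2-\Gamma_o\le(1-\Gamma_o)\|P\mathbf o_i\|^2.\tag{2}$$
Summing over $i$ gives $\langle P-\bar P,O\rangle\le\kappa(P)$. By Lemma 1,
$$\frac{1-H(P)}K\le\langle\bar P-P,\Sigma\rangle\le\kappa(P)+\langle\bar P-P,M\rangle.\tag{3}$$
For $P=P_t$ we have $\langle\bar P-P_t,\widehat M\rangle\le0$, so the last term is at most $\eta_t:=|\widehat M-M|$. Lemma 2 with $m=b$ bounds $\mathbb E\eta_t$.

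(b) Split $\widehat M=\widehat\Sigma+\widehat O$ into its authentic and outlier parts. By Lemma 1 and the optimality of $P_t$,
$$\frac{1-H(P_t)}K\le\langle P_t-\bar P,\widehat O\rangle+|\widehat\Sigma-\Sigma|.$$
By (2), the first term is at most $(1-\Gamma_o)\operatorname{tr}\widehat O$, whose mean is at most $\rho(1-\Gamma_o)$.

For the second term we apply Lemma 2 to the $N$ authentic samples. Take a unit vector $\mathbf w$ in the range of $P_{t-1}$ and put $\mathbf z_\perp=\mathbf z-\mathbf w\mathbf w^T\mathbf z$. If the acceptance probability of $\mathbf z$ is below $\tau\le1/3$, then $|\mathbf w^T\mathbf z|\le\sqrt{3\tau/2}\,\|\mathbf z_\perp\|$. Given $\mathbf x$ and $\mathbf z_\perp$, the variable $\mathbf w^T\mathbf z$ has density at most $1/(\sigma\sqrt{2\pi})$. Hence
$$f(\tau)\le\sqrt\tau\,\mathbb E\|\mathbf z\|/\sigma\le\sqrt{\tau D},\qquad D=p+\sigma^{-2}.$$
Choose $\tau=\sqrt{d/(ND)}$. If $\tau\le1/3$, Lemma 2 gives $\mathbb E|\widehat\Sigma-\Sigma|\le(\sqrt2+2)(dD/N)^{1/4}$. Otherwise $4(dD/N)^{1/4}=4\sqrt{\tau D}>1$, and the assertion is trivial because $K\ge1$. $\square$

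*Proof of Theorem 2.* (a) Suppose that $P_{t-1}$ tends in probability to an admissible $Q'$. When $\|P_{t-1}-Q'\|\le\tau$, the inequality $\delta_i<\tau$ implies $\|Q'\mathbf y_i\|^2\le2\tau$. Weak convergence, applied to this closed set, gives
$$\limsup_{b\to\infty}\mathbb Ef_t(\tau)\le\Pr(\|Q'\mathbf y\|^2\le2\tau).$$
By admissibility the right side tends to zero with $\tau$. So $\mathbb E\eta_t\to0$ by Theorem 1(a), and the optimality of $P_t$ gives
$$0\le\langle P_\star-P_t,M_\infty\rangle\le\eta_t+|M-M_\infty|\to0\quad\text{in probability.}$$
Since $P_\star$ is the unique maximizer of $\langle P,M_\infty\rangle$ on the compact set of projectors, $P_t\to P_\star$. Apply this with $Q'=Q$ for $t=1$ and with $Q'=P_\star$ afterwards.

If every projector is admissible, then every deterministic sequence of starting points, indexed by $b$, has a subsequence to which this argument applies. One-step convergence is therefore uniform in the starting point, and hence in $t$ and $P_0$.

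Finally, take $P=P_\star$ in (3) and let $b\to\infty$. The last term tends to $\langle\bar P-P_\star,M_\infty\rangle\le0$, which gives the bound on $H(P_\star)$.

(b) Put $k=\kappa_\infty(Q)$ and $h=h_+(k)$. Then $0\le h\le c_1\le1$ and $c_2k=h(c_1-h)$. By (a) and (1),
$$1-H(P_\star)\le(1+3/s^2)\,k\le c_2k=h(c_1-h)\le c_1-h.\qquad\square$$

## 6 Counterexamples

*Proof of Theorem 3.* Here $\kappa(P_0)=0$ and $H(P_0)=1/2$, while $h_-(0)=0$ and $h_+(0)=c_1>0.96$. Both published hypotheses hold strictly, so they persist for large $b$ when $\epsilon,\epsilon_1,\epsilon_2$ are restored. The published bound then exceeds $0.95$.

(a) No outlier is accepted in the first iteration. Theorem 2(a), applied to the authentic samples alone, gives $P_1\to\bar P$.

By Lemma 1 and $\operatorname{tr}\Sigma=1$, we have $\Sigma=cI+g\,\mathbf e_1\mathbf e_1^T$ with $0<g\le1$. Since $\rho=3/4$,
$$M_\infty=\Big(c+\frac38\Big)I+\begin{pmatrix}g&3/8\\3/8&0\end{pmatrix},\qquad H(P_\star)=\frac12+\frac{g}{2\sqrt{g^2+9/16}}\le\frac9{10}.$$
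The leading eigenvector has positive coordinates, so both $P_\star$ and $\bar P$ are admissible. Theorem 2(a), started from $P_1$, gives $P_t\to P_\star$ for every $t\ge2$.

(b) Fix $h\in(1/2,1)$. The only projector that annihilates $\mathbf o$ has $H=1/2$. By compactness, $\|P\mathbf o\|^2\ge\gamma$ for some $\gamma>0$ whenever $H(P)\ge h$. From such a state $P$, each authentic sample is rejected with probability $\langle I-P,\Sigma\rangle\ge c$, and $c>0$ because $\sigma>0$.

So with conditional probability at least $\gamma c^N$, an outlier is accepted and no authentic sample is. The next iterate is then $\mathbf o\mathbf o^T$, which has $H=1/2$. The probability that $H(P_t)\ge h$ from any given time onward is therefore zero. Let $h\downarrow1/2$. $\square$

**Remark 2.**

1. The proof of (a) also works for $\sigma=0$, so the noiseless Theorem 2 of [1] fails as well.
2. Exact orthogonality to the outliers is not essential. Rotate $(1,-1)^T$ slightly toward $\mathbf e_1$. The resulting projector $Q$ is admissible and still has $h_+(\kappa_\infty(Q))>0.95$, yet $P_t\to P_\star$ for all $t\ge1$.
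3. This $Q$ can arise from PCA on an unnormalized preliminary batch. Replace one outlier by a vector in that direction of length $b$. Then $P_0\to Q$, and $M_\infty$ and $\kappa_\infty$ are unchanged.

Theorem 3(b) explains why Theorem 2 takes its limit in $b$, and Remark 2 shows that (1) cannot be dropped. Two more examples show that admissibility and the factor $\beta$ cannot be dropped either.

**Example 1** (Admissibility). Take $p=2$, $A=\mathbf e_1$, $\sigma=0$ and $0<\lambda<1/2$. Let all outliers equal $\mathbf e_2$, and let $\|P_0\mathbf e_2\|^2=1/(3N)$. Then $Q=P_\star=\bar P$, and all hypotheses of Theorem 2 except admissibility hold. In the first iteration $\widehat M$ is diagonal with $\widehat M_{11}\le3/2$, while a single accepted outlier makes $\widehat M_{22}\ge3$. Hence $H(P_1)=0$ with probability tending to $1-e^{-\rho/3}>0$.

**Example 2** (Unequal singular values). Take $\sigma=0$, $\lambda=1/2$, $p=d+1$ and Gaussian $\mathbf x$. Let $AA^T=\operatorname{diag}(a_1,\dots,a_d,0)$ with $a_1=1/2$ and $a_2=\dots=a_{d-1}$. We first compute at $a_d=0$, keeping $\bar P$ as the projector onto the first $d$ coordinates.

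The matrix $\Sigma$ is diagonal, and $\nu=\Sigma_{11}$ tends to $\mathbb E[x_1^2/(1+x_1^2)]=0.344\ldots$ as $d\to\infty$. Fix $d$ with $\nu<0.35$. Divide the outliers equally between
$$\sqrt{1-q}\,(\mathbf e_1\cos\alpha+\mathbf e_d\sin\alpha)\pm\sqrt q\,\mathbf e_{d+1},\qquad q=0.26\,\alpha^2,\quad\Gamma_o=1-q.$$
Then $M_\infty$ is diagonal apart from its $(\mathbf e_1,\mathbf e_d)$ block, and its last diagonal entry is $q$. As $\alpha\to0$, the smaller eigenvalue of the block is asymptotic to $\alpha^2\nu/(1+\nu)<q$. So $P_\star$ omits exactly the corresponding eigenvector, whose first coordinate is asymptotic to $\pm\alpha/(1+\nu)$. For small $\alpha$,
$$1-H(P_\star)=\frac{(1+o(1))\,\alpha^2}{2(1+\nu)^2}>0.27\,\alpha^2 .$$
On the other hand, $\kappa_\infty(P_\star)\le q$, so $1-h_+(\kappa_\infty(P_\star))\le(0.26+o(1))\alpha^2$. The published bound thus fails at the admissible initial solution $Q=P_\star$. By continuity it still fails for small $a_d>0$, so $\beta$ cannot be replaced by $1$ in (1).

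## 7 Conclusions

The monotone convergence theorem of [1] is false as stated, and we have proved a corrected version. Under the hypotheses of Theorem 2, online RPCA with large batches reaches the spherical PCA solution in one iteration. Its expressed variance is controlled by the single inequality (3), from which the published bound follows under condition (1). In the noisy model, a guarantee in expectation holds at every iteration, for arbitrary outliers and any initial solution.

## References

[1] J. Feng, H. Xu, S. Mannor and S. Yan. Online PCA for contaminated data. *NIPS*, 764–772, 2013, with supplementary material.

[2] H. Xu, C. Caramanis and S. Mannor. Principal component analysis with contaminated data: the high dimensional case. arXiv:1002.4658, 2010.

[3] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 1952.

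[4] J. Feng, H. Xu and S. Mannor. Outlier robust online learning. arXiv:1701.00251, 2017.

[5] I. Diakonikolas, D. M. Kane, A. Pensia and T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544, 2023.

[6] N. Locantore, J. S. Marron, D. G. Simpson, N. Tripoli, J. T. Zhang and K. L. Cohen. Robust principal component analysis for functional data. *Test* 8, 1999.

[7] S. Visuri, V. Koivunen and H. Oja. Sign and rank covariance matrices. *J. Statist. Plann. Inference* 91, 2000.

[8] A. Dürre, D. E. Tyler and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. arXiv:1512.02863, 2015.

[9] T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.

[10] S. Han, K. Kim and S. Jung. Subspace recovery in winsorized PCA: insights into accuracy and robustness. arXiv:2502.16391, 2025.

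[11] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41, 2013.

[12] G. G. Judge and M. E. Bock. *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics.* North-Holland, 1978.

[13] Y. Bao and R. Kan. On the moments of ratios of quadratic forms in normal random variables. *J. Multivariate Anal.* 117, 2013.
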